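\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Om}{\Omega}

\begin{document}

\title[Observability and the sharp degeneracy condition]
{Observability Inequality from Measurable Sets and the Sharp Degeneracy Condition for One-Dimensional Parabolic Equations with Coefficients Measurable in Space and Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $y_t=(ay_x)_x+by_x+cy$ on $(0,1)$ with coefficients that are only measurable in $(x,t)$. The diffusion $a$ is comparable to a profile $p(x)$ with $0\le xp'\le 2p$, and $b/\sqrt p$ and $c$ are bounded. Using total positivity and the decay of nodal intervals, we prove an observability inequality from every space-time set of positive measure whenever $\int_0^1x/p(x)\,dx<\infty$. For $b=0$, we show that this condition is necessary and give a lower bound for the cost of the same form as the upper bound. For $p=x^\alpha$, $0\le\alpha<2$, and sets filling a fixed proportion of the cylinder, the cost is at most $\exp\big(CT+C/((2-\alpha)^2T)\big)$, which is sharp in $\alpha$ and $T$ for small $T$. As an application, for $b=0$ and under the integral condition, the null control of least $L^\infty$ norm is unique and bang-bang.
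\end{abstract}

\maketitle

\section{Introduction}

An observability inequality bounds the final state of an evolution equation by the values of the solution on a given set, and it is dual to null controllability. For a degenerate parabolic equation, its validity depends on how fast the diffusion vanishes. In \cite{CMV08}, Cannarsa, Martinez and Vancostenoble proved it for $y_t=(x^\alpha y_x)_x$ with $\alpha<2$ and open observation sets, by Carleman estimates. More general coefficients were considered in \cite{ACF}. In \cite{CMV18}, the cost of controlling the model equation from an interval was shown to behave like $\exp\big(C/((2-\alpha)^2T)\big)$. Measurable time-independent coefficients were treated in \cite{AE} under uniform ellipticity, and in \cite{MRR} with weak degeneracy. In \cite{BLR}, Benoit, Loyer and Rosier obtained boundary null controllability for strongly degenerate measurable $a(x)$ with $x/a\in L^r(0,1)$ for some $r>1$.

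For observation on measurable sets, the basic results on the heat equation are \cite{AEWZ,PW}. In \cite[Theorem 2.1]{LWYZ}, Liu, Wu, Yang and Zhang proved that the solutions of $y_t=(x^\alpha y_x)_x$, $0<\alpha<2$, satisfy
\begin{equation}\label{eq:old}
\|y(T)\|_{L^2(0,1)}\le C\int_D|y(x,t)|\,dx\,dt
\end{equation}
for every $D\subset(0,1)\times(0,T)$ of positive measure. Their proof uses the analyticity of solutions away from $x=0$, and the constant is not quantified. Further results on autonomous degenerate equations and measurable sets are in \cite{BPS,YGGS,Spec}. For uniformly elliptic measurable $a(x)$, see \cite{BT}. Recently, Zhu \cite{Zhu} proved observability from measurable sets for the one-dimensional heat equation with a bounded space-time potential. Wang and Zhang \cite{WZ} extended this to all dimensions, with a constant depending on $D$ only through its measure. In these two papers the principal part is the Laplacian.

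The present paper determines how much degeneracy \eqref{eq:old} tolerates when the diffusion is merely measurable in both variables. We assume that $a(x,t)$ is comparable to a profile $p(x)$ with $0\le xp'\le2p$, and we allow bounded lower order terms in the natural scale. We prove \eqref{eq:old} under the condition
\begin{equation}\label{eq:int}
\int_0^1\frac{x}{p(x)}\,dx<\infty ,
\end{equation}
with an explicit cost. For every such equation without a first order term, we show that \eqref{eq:int} is necessary, and we prove a corresponding lower bound for the cost. Condition \eqref{eq:int} is the endpoint $r=1$ of the assumption in \cite{BLR}. It admits profiles such as $x^2\log^\beta(e/x)$, $1<\beta\le2$, which vanish faster than every $x^\alpha$ with $\alpha<2$. For $p=x^\alpha$, we extend the sharp rate of \cite{CMV18} to rough coefficients and to measurable sets of given relative measure.

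For the autonomous operator with zero flux at $0$, the integral in \eqref{eq:int} is the sum of the reciprocal eigenvalues. Thus \eqref{eq:int} is the M\"untz condition of the moment method \cite{FR}. In our setting there are no eigenvalues and no analyticity, and we count sign changes instead. We compare the solution with an extremal one, whose nodal intervals all survive. Most of these intervals lose their mass quickly, and a multiscale argument shows that the whole extremal solution must then decay. To reach the exact condition \eqref{eq:int}, the sign changes are prescribed at the boundary, one at a time, along a measurable set of instants.

Several ideas are borrowed. The determinants are those of Karlin and McGregor \cite{KM}. Zhu \cite{Zhu} used them for observability, through a comparison with an explicit sine determinant, which is not available here. The extremal solution is modeled on the perfect splines of approximation theory \cite{Pinkus}. We also use the exponential weights of Davies \cite{Davies}, the self-similar variables customary in parabolic unique continuation, and a variant of the telescoping argument of \cite{AEWZ,PW}.

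Section 2 contains the setting and the statements. Section 3 proves the observability inequality, and Section 4 proves the lower bound. Section 5 applies the inequality to a norm optimal control problem.

\section{Problems formulation and main results}

Let $T>0$ and $I=(0,1)$. All functions are real valued. We write $\|\cdot\|$ for the $L^2$ norm on the spatial interval under consideration, $|\cdot|$ for Lebesgue measure, and $\chi_F$ for the indicator of a set $F$.

A \emph{profile} is a positive function $p\in C^\infty((0,1])$ such that
\begin{equation}\label{eq:p}
p(1)=1,\qquad 0\le xp'(x)\le 2p(x).
\end{equation}
In particular, $x^2\le p\le1$. Let $K\ge2$, and let $a,b,c$ be measurable functions on $I\times(0,T)$ with
\begin{equation}\label{eq:coef}
K^{-1}p(x)\le a(x,t)\le Kp(x),\qquad |b(x,t)|\le K\sqrt{p(x)},\qquad |c(x,t)|\le K .
\end{equation}
Let $V$ be the closure of $C_c^\infty(I)$ for the norm $(\|v\|^2+\|\sqrt p\,v'\|^2)^{1/2}$. By Lions' theorem, for each $y_0\in L^2(I)$ the problem
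\begin{equation}\label{eq:main}
y_t=(ay_x)_x+by_x+cy\quad\text{in }I\times(0,T),\qquad y(0)=y_0,
\end{equation}
has a unique weak solution in $C([0,T];L^2(I))\cap L^2(0,T;V)$. For $a=p=x^\alpha$, the space $V$ gives the boundary conditions of \cite{LWYZ}: $y=0$ at $x=1$, and at $x=0$ either $y=0$ (if $\alpha<1$) or $x^\alpha y_x=0$ (if $\alpha\ge1$).

The cost of observation is governed by the function
\begin{equation}\label{eq:Phi}
\Phi(\mu)=\int_0^1\frac{x\,dx}{p(x)+\mu x\sqrt{p(x)}},\qquad \mu\ge1 .
\end{equation}
If \eqref{eq:int} holds, then $\Phi(\mu)\to0$ as $\mu\to\infty$, by dominated convergence. Otherwise $\Phi\equiv\infty$, because $x\sqrt p\le p$.

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:p}, \eqref{eq:coef} and \eqref{eq:int}, and let $\delta\in(0,1]$. There is a constant $C$, depending only on $K$ and $\delta$, with the following property. If $D\subset I\times(0,T)$ is measurable with $|D|\ge\delta T$, and $\mu\ge1$ satisfies $\Phi(\mu)\le T/C$, then every solution of \eqref{eq:main} satisfies
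\begin{equation}\label{eq:obs}
\|y(T)\|\le e^{C\mu^2T}\int_D|y(x,t)|\,dx\,dt .
\end{equation}
In particular, \eqref{eq:old} holds for every $T>0$ and every $D$ of positive measure.
\end{theorem}

The converse holds for each individual equation with $b=0$. Put $D_0=(\frac12,1)\times(0,T)$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:p}, \eqref{eq:coef} and $b=0$. If $\mu\ge\max\{1,T^{-1/2}\}$ and $\Phi(\mu)\ge400KT$, then \eqref{eq:main} has a solution with $y(T)\ne0$ and
\[
\|y(T)\|\ge\frac18\,e^{\mu^2T}\int_{D_0}|y(x,t)|\,dx\,dt .
\]
Consequently, \eqref{eq:old} holds for all sets $D$ of positive measure if and only if \eqref{eq:int} holds.
\end{theorem}

\begin{corollary}\label{cor}
Assume \eqref{eq:coef}, where $p$ and $\Theta$ are given by one of the following lines:
\[
\begin{array}{lll}
p=x^\alpha, & 0\le\alpha<2,\quad & \Theta(T)=(2-\alpha)^{-2}\,T^{-1};\\[1mm]
p=x^2\log^\beta(e/x),\quad & 1<\beta<2, & \Theta(T)=T^{-1/(\beta-1)};\\[1mm]
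p=x^2\log^2(e/x), & & \Theta(T)=T^{-1}\log^2(e+1/T).
\end{array}
\]
If $|D|\ge\delta T$, then \eqref{eq:old} holds with the constant $e^{C(T+\Theta(T))}$. If $b=0$ and $T\le1/C$, then the best constant for $D_0$ is at least $\frac18e^{\Theta(T)/C}$. Here $C$ depends only on $K$, $\delta$ and, in the second line, $\beta$. In particular, it is independent of $\alpha$. For $p=x^2\log^\beta(e/x)$ with $0\le\beta\le1$ and $b=0$, inequality \eqref{eq:old} fails on $D_0$ for every $T$.
\end{corollary}

\begin{remark}
Theorem 2.1 of \cite{LWYZ} is the qualitative form of the first line, with $a=x^\alpha$ and $b=c=0$. We make no claim about the optimal dependence of $C$ on $K$ and $\delta$, or about the necessity of \eqref{eq:int} when $b\ne0$.
\end{remark}

As an application, consider the controlled equation
\begin{equation}\label{eq:control}
y_t=(ay_x)_x+cy+\chi_Du\quad\text{in }I\times(0,T),\qquad y(0)=y_0,
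\end{equation}
and the norm optimal control problem
\[
\mathbf{(P)}\qquad \mathcal N(y_0)=\inf\{\|u\|_{L^\infty(D)}:\ y(T)=0\}.
\]

\begin{theorem}\label{thm:control}
Under the assumptions of Theorem \ref{thm:main}, for every $y_0\in L^2(I)$ we have $\mathcal N(y_0)\le e^{C\mu^2T}\|y_0\|$. Problem $\mathbf{(P)}$ has a unique minimizer $u^*$, and $|u^*|=\mathcal N(y_0)$ a.e.\ in $D$.
\end{theorem}

\section{The proof of Theorem \ref{thm:main}}

We first prove two smallness estimates for a class of smooth equations (Theorem \ref{thm:small}), with constants independent of the derivatives of the coefficients. The first estimate will carry smallness from a slice of $D$ to a neighborhood of $x=1$. The second will turn smallness near $x=1$ into decay of the whole solution.

\subsection{A class of smooth equations}

On a bounded open interval $\cI$, consider
\begin{equation}\label{eq:v}
v_t=(Av_z+B_1v)_z+B_2v_z+B_3v,\qquad v=0\ \text{on }\partial\cI ,
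\end{equation}
with coefficients that are smooth on the closed cylinder under consideration. Set
\[
\cE_t(f)=\int_{\cI}\big(Af'^2+(B_1-B_2)ff'-B_3f^2\big)\,dz .
\]
We assume that there are $M\ge1$ and a nondecreasing family of open intervals $\Om_\lambda\subset\cI$, $\lambda\ge1$, with $|\Om_1|\ge1$, such that the following hold for all $t$ and $\lambda$.
\begin{itemize}
\item[$(H_1)$] $M^{-1}\le A\le M$ in $\cI$. In $\Om_\lambda$, $|B_1|,|B_2|\le M\lambda$ and $|B_3|\le M\lambda^2$. Moreover, $|B_1+B_2|\le M\lambda$ at all points of $\cI$ within distance $|\Om_\lambda|$ of $\Om_\lambda$.
\item[$(H_2)$] $\|f\|^2\le M|J|^2\cE_t(f)$ for every interval $J\subset\cI$ and $f\in H_0^1(J)$.
\item[$(H_3)$] For every $f\in H^1_0(\cI)$,
\[
\|f\|^2\le M\big(\lambda^{-2}\cE_t(f)+\|f\|_{L^2(\Om_\lambda)}^2\big),\qquad
\|f'\|_{L^2(\Om_\lambda)}^2\le M\big(\cE_t(f)+\lambda^2\|f\|^2\big).
\]
\end{itemize}
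Since $\cE_t\ge0$, the solution operators $U(t,s)$ are contractions on $L^2(\cI)$. Let $\cG(z',t;z,s)$ be the kernel of $U(t,s)$, and put
\[
\cG_m(\mathbf z',t;\mathbf z,s)=\det\big[\cG(z_i',t;z_j,s)\big]_{i,j=1}^m .
\]
For $f\in L^2(\cI)$, the number of sign changes $Z(f)$ is the least $n$ such that $\cI$ splits into $n+1$ intervals, on each of which $f\ge0$ a.e.\ or $f\le0$ a.e. It is $\infty$ if there is no such $n$. Sign changes of a finite sequence are counted after deleting its zero terms.

We recall four classical facts.

\begin{lemma}\label{lem:known}
\begin{itemize}
\item[(i)] $\cG_m$ is the Dirichlet Green function, in the chamber $\{z_1<\dots<z_m\}\subset\cI^m$, of the sum of $m$ copies of the operator in \eqref{eq:v}. In particular, on the chamber it is nonnegative and satisfies the Chapman--Kolmogorov identity. If $J_1<\dots<J_m$ are disjoint intervals, then on $\prod J_i$ it dominates the product of the Dirichlet Green functions of the $J_i$.
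\item[(ii)] $Z(U(t,s)f)\le Z(f)$. If the two numbers are equal and finite, and $U(t,s)f\neq0$, then the two functions have the same leftmost sign.
\item[(iii)] If $v$ is a nonzero solution and $Z(v(t))$ is constant on an open time interval, then on that interval all zeros of $v(t)$ in $\overline{\cI}$ are simple. They therefore move along smooth curves.
\item[(iv)] Let $h\le1$ and $J=(z_0-4h,z_0+4h)\subset\Om_\lambda$. The Dirichlet Green function of $J$ is at least $c_0/h$ when both points are within $3h$ of $z_0$ and $h^2/2\le t-s\le h^2$. Here $c_0=c_0(M,\lambda)\in(0,1)$.
\end{itemize}
\end{lemma}

Part (i) is the Karlin--McGregor formula \cite{KM}. A determinant of solutions solves the summed equation and vanishes on the boundary of the chamber, so the maximum principle applies to it. Part (ii) is the variation diminishing property of totally nonnegative kernels \cite[Chapter 5]{Karlin}. Part (iii) follows from Angenent's theorem \cite{Angenent}: the number of zeros in $\overline{\cI}$ is finite at positive times, and it drops strictly across any time at which there is a multiple zero. Part (iv) is Aronson's interior lower bound \cite{Aronson}, after scaling $J$ to a fixed interval.

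An \emph{$h$-configuration} in $\Om_\lambda$ is an increasing tuple of points of $\Om_\lambda$ at distance at least $10h$ from each other and from $\partial\Om_\lambda$.

\begin{lemma}\label{lem:det}
Let $h\le1$, and let $\mathbf z,\mathbf z'$ be $h$-configurations of $m$ points in $\Om_\lambda$. If $t-s\ge h\max\{h,|\mathbf z-\mathbf z'|_\infty\}$, then
\[
\cG_m(\mathbf z',t;\mathbf z,s)\ge\big(h^{-1}e^{-C(t-s)/h^2}\big)^m,\qquad C=C(M,\lambda).
\]
\end{lemma}

\begin{proof}
Divide $(s,t)$ into $n=\lceil(t-s)/h^2\rceil$ equal steps, whose length lies in $[h^2/2,h^2]$. The tuples $\mathbf z^r=\mathbf z+\frac rn(\mathbf z'-\mathbf z)$ are $h$-configurations, and $|\mathbf z^{r+1}-\mathbf z^r|_\infty\le h$. In the Chapman--Kolmogorov identity, restrict the $r$th intermediate variable to the cube of side $h$ centered at $\mathbf z^r$. Apply Lemma \ref{lem:known}(i) and (iv) to the intervals $(z_i^r-4h,z_i^r+4h)$. Each of the $n$ factors is at least $(c_0/h)^m$, so $\cG_m\ge c_0^{mn}h^{-m}$.
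\end{proof}

\begin{lemma}\label{lem:matrix}
Let $\mathsf M$ be a $2n\times2n$ matrix with operator norm at most $1$ and $|\det\mathsf M|\ge\gamma^{2n}>0$. There are $i_1<\dots<i_n$ and a vector $\mathbf x$ of Euclidean norm at most $1$ such that $(\mathsf M\mathbf x)_{i_j}=(-1)^j\gamma^2/(2n)^2$ for $1\le j\le n$.
\end{lemma}

\begin{proof}
Let $d_r$ be the largest modulus of an $r\times r$ minor. Since $d_n\le1$ and $d_{2n}\ge\gamma^{2n}$, we have $d_r/d_{r-1}\ge\gamma^2$ for some $r\in(n,2n]$. By Cramer's rule, the inverse of a submatrix realizing $d_r$ has entries bounded by $\gamma^{-2}$. Solve the corresponding system with the alternating right-hand side, extend the solution by zero, and keep the first $n$ of the $r$ rows.
\end{proof}

Part (ii) of the next lemma says that a solution with few sign changes, which is large on one set, cannot be very small on another set at a later time.

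\begin{lemma}\label{lem:transfer}
Let $J\subset\Om_\lambda$ be an interval, $h\le1$, $n\ge1$, and let $F\subset J$ be measurable with $|F|\ge100nh$. Let $t-s\ge h|J|$ and $S=(t-s)/h^2$. The following hold with $C=C(M,\lambda)$.
\begin{itemize}
\item[(i)] If $G\subset J$ and $|G|\ge100nh$, there are subsets $G_1<\dots<G_n$ of $G$ with $0<|G_i|\le h$, and a function $\phi$ with $\|\phi\|\le1$ and $|\phi|\le h^{-1}|J|^{1/2}\chi_F$, such that
\[
(-1)^i|G_i|^{-1/2}\int_{G_i}U(t,s)\phi\,dz\ge e^{-CS},\qquad 1\le i\le n .
\]
\item[(ii)] If $Z(f)\le n-2$ and $|f|\ge\kappa>0$ on $F$, then $|U(t,s)f|\ge\kappa e^{-CS}$ on $J$ outside a set of measure less than $100nh$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $S\ge|J|/h\ge100n$.

(i) Cut $J$ into at most $2|J|/h$ consecutive cells of length $h$, the last one possibly shorter. Call a cell heavy if it meets $F$ in measure at least $h^2/|J|$. The other cells carry measure at most $2h$, so at least $100n-2$ cells are heavy. For $1\le j\le2n$, let $F_j$ be the part of $F$ in the $(20j)$th heavy cell. Define $2n$ subsets $G_j$ of $G$ in the same way. Every point of $\prod F_j$ or $\prod G_j$ is an $h$-configuration.

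The matrix
\[
\mathsf M_{ij}=(|G_i||F_j|)^{-1/2}\int_{G_i}U(t,s)\chi_{F_j}\,dz
\]
has norm at most $1$. By multilinearity and Lemma \ref{lem:det},
\[
\det\mathsf M=\prod_j(|G_j||F_j|)^{-1/2}\int_{\prod G_j}\int_{\prod F_j}\cG_{2n}\ \ge\Big(\frac h{|J|}e^{-CS}\Big)^{2n}.
\]
Apply Lemma \ref{lem:matrix}, take $\phi=\sum_j\mathbf x_j|F_j|^{-1/2}\chi_{F_j}$, and relabel the selected sets $G_i$. The powers of $n$ and $|J|/h$ are absorbed into $e^{CS}$.

(ii) Let $C'$ be the constant in (i). Suppose that $G=\{z\in J:|U(t,s)f|<\kappa S^{-1/2}e^{-C'S}\}$ has measure at least $100nh$. With $\phi$ from (i), put $\tilde\phi=\kappa h|J|^{-1/2}\phi$. Then $|\tilde\phi|\le|f|$, so $Z(f+\tilde\phi)\le n-2$. On the other hand, the mean of $(-1)^iU(t,s)\tilde\phi$ over $G_i$ is at least $\kappa S^{-1/2}e^{-C'S}$. Hence the means of $U(t,s)(f+\tilde\phi)$ over $G_1,\dots,G_n$ alternate strictly in sign. This contradicts Lemma \ref{lem:known}(ii).
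\end{proof}

\subsection{Decay of solutions with many nodal intervals}

In this subsection and the next one, we fix
\[
k=\lceil16M|\Om_1|\rceil .
\]
We shall use the following consequence of $(H_3)$. If $J$ is an interval, $f\in H_0^1(J)$, $\|f\|=1$ and $\cE_t(f)\le\lambda^2/(2M)$, then
\begin{equation}\label{eq:core}
\|f\|^2_{L^2(\Om_\lambda)}\ge\frac1{2M},\qquad \|f'\|^2_{L^2(\Om_\lambda)}\le2M\lambda^2,\qquad |J\cap\Om_\lambda|\ge\frac1{2M\lambda}.
\end{equation}
The first two bounds are immediate. The third is clear if $J\supset\Om_\lambda$. Otherwise $f$ vanishes at an endpoint of $J\cap\Om_\lambda$, and the third bound follows from the first two and Poincar\'e's inequality.

\begin{proposition}\label{prop:decay}
Let $\Gamma\ge1$. There is $C_*=C_*(M,\Gamma)\ge1$ such that the following holds whenever $\tau\ge C_*|\Om_{C_*}|$. Let $P$ solve \eqref{eq:v}, with $\|P(0)\|\le2$ and $Z(P(t))=k-1$ for $0<t<\tau$. Suppose that at these times the $L^2$ norm of $P(t)$ on each of its $k$ nodal intervals is at least $e^{-\Gamma\tau}$. Then $\|P(\tau)\|\le e^{-\tau/(10M)}$.
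\end{proposition}

\begin{proof}
Put $\Lambda=(320M\Gamma)^{1/2}$, $\Om=\Om_\Lambda$ and $\ell=|\Om|$. Then $\ell\ge1$ and $k+1\le18M\ell$, and we may assume $\tau\ge4\ell$. In this proof, constants depend only on $M$ and $\Gamma$.

\emph{Step 1. Choice of two times.}
By Lemma \ref{lem:known}(iii), the nodal intervals $J_1(t),\dots,J_k(t)$ move smoothly. Let $P_i=P\chi_{J_i}$ for $1\le i\le k$, and $P_0=P$. Integration by parts gives
\[
-\frac d{dt}\log\|P_i\|=R_i:=\frac{\cE_t(P_i)}{\|P_i\|^2}\ge0,
\]
and hence $\int_0^\tau R_i\,dt\le2\Gamma\tau$. Therefore
\begin{equation}\label{eq:good}
R_0+\frac1k\sum_{i=1}^kR_i\le40\Gamma
\end{equation}
outside a set of times of measure at most $\tau/10$. Choose $s\in(\tau/2,3\tau/4)$ such that \eqref{eq:good} holds at both $s$ and $s+\ell$.

\emph{Step 2. A large set on which $P(s+\ell)$ is small.}
By \eqref{eq:core} with $\lambda=1$, at each time at most $2M|\Om_1|\le k/8$ indices $i\ge1$ satisfy $R_i\le1/(2M)$. So at most $k/4$ indices satisfy this inequality on more than half of $(0,\tau/2)$. For all other indices, $\|P_i(t)\|\le2e^{-\tau/(8M)}$ when $t\ge\tau/2$.

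At time $s+\ell$, at most $k/4$ indices satisfy $R_i>160\Gamma=\Lambda^2/(2M)$. Discard both exceptional families, and let $G$ be the union of the sets $J_i(s+\ell)\cap\Om$ over the remaining indices. By \eqref{eq:core} with $\lambda=\Lambda$,
\begin{equation}\label{eq:G}
|G|\ge\frac k{4M\Lambda},\qquad \|P(s+\ell)\|_{L^2(G)}^2\le4ke^{-\tau/(4M)} .
\end{equation}

\emph{Step 3. Localization near a maximum point.}
Put $f=P(s)/\|P(s)\|$ and $w(t)=U(s+t,s)f$. Let $\Om=Q_0\supset Q_1\supset\cdots$ be dyadic subintervals, $|Q_j|=2^{-j}\ell$, whose closures contain a maximum point of $|f|$ on $\overline\Om$. Let $j_*$ be the least integer with $2^{j_*}\ge16M^2\Lambda^2\ell^2$. The first two bounds in \eqref{eq:core} give
\[
|f|\ge\kappa_{j_*}:=\tfrac12(2M\ell)^{-1/2}\quad\text{on }Q_{j_*}.
\]

For $0\le j<j_*$, let $r_j=2^{-j/2}\ell$. Let $f_j$ equal $f$ on the $r_j$-neighborhood of $Q_j$ in $\cI$ and zero elsewhere, and put $w_j(t)=U(s+t,s)f_j$. By $(H_2)$ and \eqref{eq:good}, $\sum_i|J_i(s)|^{-2}\le C\ell$. If this neighborhood contains $m$ whole nodal intervals, H\"older's inequality gives $m^3\le(3r_j)^2C\ell$. Also $Z(f_j)\le m+1$ and $2^{-j/3}\ell\ge C^{-1}$. Thus there are integers $n_j$ with
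\[
Z(f_j)\le n_j-2,\qquad 2^{-j/3}\ell\le n_j\le C2^{-j/3}\ell .
\]
Define
\[
h_j=\frac{|Q_j|}{800n_j}\le1,\qquad \theta_{j_*}=0,\qquad \theta_j=\theta_{j+1}+h_j|Q_j| ,
\]
so that $\theta_j\le2^{-5j/3}\ell/2$. Lemma \ref{lem:transfer}(ii) can be applied to $w_j$ on $Q_j$ between the times $\theta_{j+1}$ and $\theta_j$. In this application $100n_jh_j=|Q_j|/8$, and the loss factor is $\eta_j=e^{-Cn_j}$. Set $\kappa_j=\eta_j\kappa_{j+1}/4$. Since $\sum n_j\le C\ell$,
\begin{equation}\label{eq:kappa}
\kappa_j\ge e^{-C\ell}\qquad(0\le j\le j_*).
\end{equation}

We now estimate $w-w_j$. For a solution $v$ and a Lipschitz function $\psi(z)$,
\[
\frac12\frac d{dt}\|e^\psi v\|^2=-\cE_t(e^\psi v)+\int_{\cI}\big(A\psi'^2-(B_1+B_2)\psi'\big)e^{2\psi}v^2\,dz .
\]
Take $\psi=-2^j\min\{\operatorname{dist}(z,Q_j),r_j\}$. By $(H_1)$, the factor in parentheses is at most $2M\Lambda4^j$. Hence
\[
\|w(t)-w_j(t)\|_{L^2(Q_j)}\le\exp\big(M\Lambda2^{j/3}\ell-2^{j/2}\ell\big),\qquad0\le t\le\theta_j .
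\]
By \eqref{eq:kappa} and Chebyshev's inequality, there is $j_0=j_0(M,\Gamma)$ such that
\begin{equation}\label{eq:trunc}
\big|\{z\in Q_j:|w(t)-w_j(t)|>\kappa_j\}\big|\le|Q_j|/8\qquad(j_0\le j<j_*,\ 0\le t\le\theta_j).
\end{equation}

\emph{Step 4. Passage from small scales to $\Om$.}
Let $j_1=\min\{j_0,j_*\}$. We claim that, for $j_1\le j\le j_*$, we have $|w(\theta_j)|\ge\kappa_j$ on at least half of $Q_j$. This holds for $j=j_*$. Assume it for $j+1$. By \eqref{eq:trunc}, $|w_j(\theta_{j+1})|\ge\kappa_{j+1}/2$ on a subset of $Q_j$ of measure at least $|Q_j|/8$. Lemma \ref{lem:transfer}(ii) gives $|w_j(\theta_j)|\ge2\kappa_j$ on $Q_j$ outside a set of measure at most $|Q_j|/8$. A second use of \eqref{eq:trunc} proves the claim for $j$.

Thus $|w(\theta_{j_1})|\ge e^{-C\ell}$ on a subset of $\Om$ of measure at least $2^{-j_0-1}\ell$. Choose $h=h(M,\Gamma)\le1/2$ so that
\[
100(k+1)h\le\min\{2^{-j_0-1}\ell,\ k/(8M\Lambda)\}.
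\]
Apply Lemma \ref{lem:transfer}(ii) to $w$ itself, with $J=\Om$ and $n=k+1$, between the times $\theta_{j_1}\le\ell/2$ and $\ell$. We find that $|w(\ell)|\ge e^{-C\ell}$ on a subset of $G$ of measure at least $k/(8M\Lambda)$. Comparison with \eqref{eq:G} yields
\[
\|P(\tau)\|\le\|P(s)\|\le e^{C\ell-\tau/(8M)} .
\]
This proves the proposition when $C_*\ge\Lambda$ is large enough.
\end{proof}

Call a finite list of linear functionals on $C(\overline{\cI})$ \emph{ordered} if, for every $f$, the list of their values at $f$ has at most $Z(f)$ sign changes. A sublist of an ordered list is ordered.

\begin{proposition}\label{prop:compare}
Let $\Gamma$ and $\tau$ be as in Proposition \ref{prop:decay}. Let $(\Psi_1,\dots,\Psi_{k+1})$ be ordered, with $|\Psi_i(f)|\le\|f\|$. Suppose that a function $\phi$ with $\|\phi\|\le1$ and a solution $v$ with $\|v(0)\|\le1$ satisfy
\[
(-1)^i\Psi_i(U(\tau,0)\phi)\ge e^{-\Gamma\tau}>|\Psi_i(v(\tau))|,\qquad 1\le i\le k+1 .
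\]
Then there is $g\in C(\overline{\cI})$ with $\|g\|\le e^{-\tau/(10M)}$ such that $|\Psi(v(\tau))|\le|\Psi(g)|$ for every $\Psi$ for which $(\Psi_1,\dots,\Psi_k,\Psi)$ or $(\Psi,\Psi_1,\dots,\Psi_k)$ is ordered.
\end{proposition}

\begin{proof}
The Hobby--Rice theorem \cite{HR} states that, given $k-1$ integrable functions on an interval, some function $\varsigma$ with values $\pm1$ and at most $k-1$ jumps is orthogonal to all of them. Put $w=|v(0)|+|\phi|$, and let $\psi_i\in L^2(\cI)$ represent $\Psi_i\circ U(\tau,0)$. Apply the theorem to $w(\psi_i+\psi_{i+1})$, $1\le i<k$, and let $P(t)=U(t,0)(\varsigma w)$. After changing the sign of $\varsigma$ if necessary, there is $\eta\ge0$ with
\[
\Psi_i(P(\tau))=(-1)^i\eta,\qquad1\le i\le k .
\]
Moreover, $\|P(0)\|\le2$, and
\begin{equation}\label{eq:stable}
Z\big(P(t)+U(t,0)f\big)\le k-1\qquad\text{whenever }|f|\le w .
\end{equation}

We have $\eta\ge e^{-\Gamma\tau}$. Otherwise, choose the sign so that $\pm\Psi_{k+1}(U(\tau,0)\phi)\,\Psi_{k+1}(P(\tau))\ge0$. The $k+1$ numbers $\Psi_i(P(\tau)\pm U(\tau,0)\phi)$ then alternate strictly, contrary to \eqref{eq:stable}.

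It follows that $Z(P(t))=k-1$ for $0<t\le\tau$. Let $P_i(t)$ be the part of $P(t)$ on one nodal interval. Then $Z(P(t)-P_i(t))\le k-2$. If $\|P_i(t)\|<\eta$, the values of $\Psi_1,\dots,\Psi_k$ at $U(\tau,t)(P(t)-P_i(t))$ would still alternate strictly, which is impossible. So Proposition \ref{prop:decay} applies, and $g=P(\tau)$ has the required norm.

Finally, $(-1)^i\Psi_i(g\pm v(\tau))>0$ for $i\le k$ and both signs. If $(\Psi_1,\dots,\Psi_k,\Psi)$ is ordered, \eqref{eq:stable} forces $(-1)^k\Psi(g\pm v(\tau))\ge0$. If $(\Psi,\Psi_1,\dots,\Psi_k)$ is ordered, it forces $\Psi(g\pm v(\tau))\le0$. In both cases $|\Psi(v(\tau))|\le|\Psi(g)|$.
\end{proof}

\subsection{Two smallness estimates}

\begin{theorem}\label{thm:small}
Assume $(H_1)$--$(H_3)$, and let $v$ solve \eqref{eq:v} with $\|v(0)\|\le1$.
\begin{itemize}
\item[(a)] For $\sigma\in(0,1)$ there is $C=C(M,\sigma)\ge1$ with the following property. If $\tau\ge C|\Om_C|$, $\omega\subset\Om_1$, $|\omega|\ge\sigma|\Om_1|$ and $\|v(\tau)\|_{L^2(\omega)}\le e^{-C\tau}$, then $\|v(\tau)\|\le e^{-\tau/C}$.
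\item[(b)] Suppose that $\cI$ and $\Om_1$ both have left endpoint $0$. There is $C=C(M)\ge1$ with the following property. If $\tau\ge C|\Om_C|$, $E\subset(\tau,2\tau)$, $|E|\ge C|\Om_1|$ and $\|v(t)\|_{L^2(0,1)}\le e^{-C\tau}$ for all $t\in E$, then $\|v(2\tau)\|\le e^{-\tau/C}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Split $\omega$ at a point $z_0$ into two parts $\omega^-<\omega^+$ of equal measure. Use Lemma \ref{lem:transfer}(i) on the time interval $(0,\tau)$, with $J=F=\Om_1$, $G=\omega^-$, $n=k+1$ and $h=\sigma/(3600M)$. For large $C$, the functionals $\Psi_i(f)=|G_i|^{-1/2}\int_{G_i}f$ satisfy the assumptions of Proposition \ref{prop:compare}, with $\Gamma=\Gamma(M,\sigma)$. We may take for $\Psi$ the evaluation at any point to the right of $z_0$. Hence the $L^2$ norm of $v(\tau)$ to the right of $z_0$ is at most $e^{-\tau/(10M)}$. The set $\omega^+$ gives the same bound to the left of $z_0$.

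(b) Put $m=2(k+1)\le36M|\Om_1|$, $h=1/(800M)$ and $\Sigma=(0,20h)$. For large $C$ we have $|E|>2m$. So $E$ contains times $t_1<\dots<t_m$ at mutual distance at least $1$. Set $t_0=0$.

\emph{Step 1. An ordered list.}
Given a state $f$ at time $\tau$, let $\tilde f(t)$ evolve by \eqref{eq:v}, except that at each $t_i$ its part on $\Sigma$ is erased:
\[
\tilde f(t_i+)=(1-\chi_\Sigma)\tilde f(t_i-),\qquad \Psi_i(f):=|\Sigma|^{-1/2}\int_\Sigma\tilde f(t_i-)\,dz .
\]
Since $U$ is contractive, $\sum_i\Psi_i(f)^2\le\|f\|^2$.

When $r$ erasures have taken place, count the sign changes of the string formed by $\Psi_1(f),\dots,\Psi_r(f)$ followed by the function $\tilde f(t)$. Between erasures this number cannot increase. Indeed, by Lemma \ref{lem:known}(ii), the leftmost sign of $\tilde f$ can change only if $Z(\tilde f)$ drops. It cannot increase at an erasure either, because a nonzero $\Psi_i(f)$ has a sign that $\tilde f(t_i-)$ takes on $\Sigma$. Thus $\Psi_1,\dots,\Psi_m$, followed by $f\mapsto\tilde f(z,t_m+)$, is an ordered list for each $z>20h$.

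\emph{Step 2. A determinant.}
For $1\le i\le m+1$, let $Y_i=(20ih-10h,\,20ih-9h)$. Then $Y_1\subset\Sigma$, and the other $Y_i$ lie to the right of $\Sigma$. Since $20h(m+2)\le|\Om_1|$, points taken from distinct $Y_i$ form an $h$-configuration in $\Om_1$.

For $1\le j\le m$, let $v_j$ start from $h^{-1/2}\chi_{Y_{j+1}}$ at time $0$ and evolve with the erasures. Let $\Delta_r(z_{r+1},\dots,z_m,t)$ be the determinant whose $j$th column is
\[
\big(\Psi_1(v_j(\tau)),\dots,\Psi_r(v_j(\tau)),\,v_j(z_{r+1},t),\dots,v_j(z_m,t)\big).
\]
By Laplace expansion, $\Delta_r$ evolves on $(t_r,t_{r+1})$ by the kernel $\cG_{m-r}$ on the chamber. At time $t_{r+1}+$, the function $\Delta_{r+1}$ vanishes if one of its variables lies in $\Sigma$. Otherwise it equals
\[
|\Sigma|^{-1/2}\int_\Sigma\Delta_r(z,z_{r+2},\dots,z_m,t_{r+1}-)\,dz .
\]
On the chamber, $\Delta_0(\cdot,0)$ is $h^{-m/2}$ times the indicator of $Y_2\times\dots\times Y_{m+1}$. Hence every $\Delta_r$ is nonnegative on its chamber.

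Suppose that $\Delta_r\ge\gamma_r$ on $Y_2\times\dots\times Y_{m-r+1}$ at time $t_r+$. By Lemma \ref{lem:det},
\[
\Delta_r\ge\gamma_re^{-C'm(t_{r+1}-t_r)}\quad\text{on }Y_1\times\dots\times Y_{m-r}\text{ at time }t_{r+1}-,
\]
where $C'=C'(M)$. We may therefore take $\gamma_{r+1}=(h/20)^{1/2}e^{-C'm(t_{r+1}-t_r)}\gamma_r$. After $m$ steps,
\[
\det\big[\Psi_i(v_j(\tau))\big]\ge\big(20^{-1/2}e^{-2C'\tau}\big)^m .
\]
This matrix has norm at most $1$, and $m\le\tau$. Lemma \ref{lem:matrix} now gives $k+1$ of the functionals and a function $\phi$ as required in Proposition \ref{prop:compare}, with $\Gamma=\Gamma(M)$.

\emph{Step 3. Conclusion.}
Let $\tilde v$ be the erased evolution of $v(\tau)$. The erasure at $t_i$ increases $\|\tilde v-v\|$ by at most $\|v(t_i)\|_{L^2(\Sigma)}$. So $\|\tilde v-v\|$ and all $|\Psi_i(v(\tau))|$ are at most $me^{-C\tau}$, which is less than $e^{-\Gamma\tau}$ for large $C$. By Proposition \ref{prop:compare} and Step 1, $|\tilde v(t_m+)|\le|\tilde g(t_m+)|$ a.e. Therefore
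\[
\|v(2\tau)\|\le\|v(t_m)\|\le e^{-\tau/(10M)}+me^{-C\tau}\le e^{-\tau/C}.\qedhere
\]
\end{proof}

\subsection{Return to the degenerate equation}\label{sec:return}

We begin with an approximation. Let $\varepsilon_n\downarrow0$. Choose $a_n,b_n,c_n$ that are smooth on $[\varepsilon_n,1]\times[0,T]$, satisfy \eqref{eq:coef}, converge a.e.\ to $a,b,c$, and equal $1,0,0$ near $x=1$. To construct them, mollify $a/p$, $b/\sqrt p$ and $c$, and then interpolate in a shrinking neighborhood of $x=1$. Let $y_n$ solve the corresponding Dirichlet problem on $(\varepsilon_n,1)$ with datum $y_0$, and extend it by zero.

The energy estimate bounds $y_n$ in $L^\infty(0,T;L^2(I))\cap L^2(0,T;V)$. Testing with functions in $C_c^\infty(I)$ and using uniqueness, we get $y_n\rightharpoonup y$ in $L^2(0,T;V)$ and $y_n(T)\rightharpoonup y(T)$ in $L^2(I)$. The Aubin--Lions lemma away from $x=0$, together with the $L^2$ bound, gives $y_n\to y$ in $L^1(I\times(0,T))$.

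It thus suffices to prove \eqref{eq:obs} for these smooth problems on $(\varepsilon,1)$, uniformly for small $\varepsilon$. We also replace $y$ by $e^{-(K+K^3)t}y$, at the price of a factor $e^{CT}\le e^{C\mu^2T}$. Then $-3K^3\le c\le-K^3$, and
\begin{equation}\label{eq:coercive}
\int\big(af'^2-bff'-cf^2\big)\,dx\ge\frac1{2K}\int pf'^2\,dx,\qquad f\in H_0^1(\varepsilon,1).
\end{equation}
In particular, $\|y(t)\|$ is nonincreasing. From now on, $\sigma=\delta/6$ and $\varepsilon<\sigma/4$, and constants depend only on $K$ and $\sigma$.

\begin{lemma}\label{lem:local}
There are $\rho\in(0,1)$ and $C$ with the following property. Let $N\ge C$ and $1/N\le t_1\le T$. If $\|y(t_1-1/N)\|\le1$, and $|y(\cdot,t_1)|\le e^{-CN}$ on a subset of $I$ of measure at least $\sigma$, then $\|y(t_1)\|_{L^2(1-\rho,1)}\le e^{-N}$.
\end{lemma}

\begin{proof}
Extend $y$ and $b$ oddly, and $a$ and $c$ evenly, across $x=1$. On $[\sigma/4,2-\sigma/4]$ the coefficients are smooth, with $K_1^{-1}\le a\le K_1$ and $|b|,|c|\le K_1$ for some $K_1=K_1(K,\sigma)$. By \eqref{eq:coercive}, on this interval and for times in $(t_1-1/N,t_1)$,
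\begin{equation}\label{eq:energy}
\sup_t\int y^2\,dx+\iint y_x^2\,dx\,dt\le C .
\end{equation}

\emph{Step 1. Self-similar variables.}
Fix $x_0\in[\sigma/2,1]$. Let $S,R\ge1$ be constants to be chosen, and put $\tau=SN$, $\cI=(-2RN,2RN)$ and $\nu=1/(2K_1)$. For $z\in\cI$ and $0\le s\le\tau$, set
\[
r(s)=\frac\sigma{8R}e^{-s/N},\qquad \zeta=\frac zN,\qquad x=x_0+r(s)\zeta,\qquad t=t_1-\frac1{N^2}\int_s^\tau r^2 .
\]
Then $|x-x_0|<\sigma/4$ and $t>t_1-1/N$. For a constant $\gamma>0$, the function $v=e^{-\nu z^2/(2N)-\gamma s/N}y(x,t)$ satisfies
\[
v_s=(\partial_z+\nu\zeta)\big[a(\partial_z+\nu\zeta)v\big]+(\tilde b-\zeta)(\partial_z+\nu\zeta)v+(\tilde c-\gamma/N)v ,
\]
where $\tilde b=rb/N$ and $\tilde c=r^2c/N^2$. This operator has the form in \eqref{eq:v}, with
\[
\cE_s(f)=\int\Big(af'^2-\tilde bff'+\Big[\nu(1-\nu a)\zeta^2-\nu\tilde b\zeta-\tilde c+\frac{\gamma-1/2}N\Big]f^2\Big)dz .
\]
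For a suitable $\gamma=\gamma(K_1)$, Young's inequality gives
\begin{equation}\label{eq:osc}
\cE_s(f)\ge\frac\nu4\int(f'^2+\zeta^2f^2)\,dz .
\end{equation}
Hence $(H_1)$--$(H_3)$ hold with $\Om_\lambda=\cI\cap(-\lambda N,\lambda N)$ and $M=M(K_1)$, independently of $N$, $R$ and $S$.

Let $C_1=C(M,\sigma/8)$ be the constant in Theorem \ref{thm:small}(a). Take $S=4C_1^2$, so that $\tau\ge C_1|\Om_{C_1}|$ and $\tau/C_1\ge4N$. Put $H=C_1S+1$, choose $R$ with $\nu R^2/2\ge H$, and let $\rho=r(\tau)=\sigma e^{-S}/(8R)$.

\emph{Step 2. One interval.}
Let $\vartheta\in C_c^\infty(\cI)$ equal $1$ for $|z|\le RN$, with $0\le\vartheta\le1$ and $|\vartheta'|\le2$. Let $\hat v$ solve the Dirichlet problem on $\cI$ with datum $\vartheta v(0)$. The difference $\vartheta v-\hat v$ has zero datum and a source term $F_0+\partial_zF_1$. Here $F_0$ and $F_1$ vanish for $|z|<RN$ and are bounded by $C(|v|+|v_z|)$. By \eqref{eq:energy}, their space-time $L^2$ norms are at most $CNe^{-HN}$. The energy estimate and \eqref{eq:osc} give, for large $N$,
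\[
\|\vartheta v(\tau)-\hat v(\tau)\|\le CN^2e^{-HN},\qquad \|\hat v(0)\|\le C\sqrt N\le N .
\]

Write $B(x_0)=(x_0-\rho,x_0+\rho)$. At $s=\tau$, this interval corresponds to $\Om_1$. Let $\omega\subset B(x_0)$ have measure at least $\sigma\rho/4$, and suppose that $\|y(t_1)\|_{L^2(\omega)}\le e^{-HN}$. For large $N$, the norm of $\hat v(\tau)$ on the image of $\omega$ is then at most $e^{-C_1\tau}$. Theorem \ref{thm:small}(a), applied to $\hat v/N$, gives $\|\hat v(\tau)\|\le Ne^{-4N}$. Removing the weight on $\Om_1$ costs at most $e^{N/2+\gamma S}$. So, for large $N$,
\begin{equation}\label{eq:ball}
\|y(t_1)\|_{L^2(\omega)}\le e^{-HN}\quad\Longrightarrow\quad\|y(t_1)\|_{L^2(B(x_0))}\le e^{-N}.
\end{equation}
Since $\|y(t)\|$ is nonincreasing, \eqref{eq:ball} also holds with any $N'\ge N$ in place of $N$.

\emph{Step 3. A chain of intervals.}
The set in the statement meets $[\sigma/2,1]$ in measure at least $\sigma/2$. So it meets some $B(x_0)$, $x_0\in[\sigma/2,1]$, in measure at least $\sigma\rho/4$. Move the center from $x_0$ to $1$ in steps of length at most $\rho$. This uses $n\le2+1/\rho$ intervals, and consecutive ones overlap in length at least $\rho$. Apply \eqref{eq:ball} successively with $H^{n-1}N,\dots,HN,N$. The lemma follows for large $C\ge H^{2+1/\rho}$.
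\end{proof}

Next, define
\[
q(x)=\frac{\sqrt{p(x)}}x,\qquad L(\xi)=\int_{\{q\le\xi\}}\frac{dx}{\sqrt{p(x)}}\qquad(\xi\ge2).
\]
By \eqref{eq:p}, $q$ is nonincreasing, $1\le q\le1/x$ and $q(2x)\ge q(x)/2$. By \eqref{eq:int}, $q(x)\to\infty$ as $x\to0$. So $\{q\le\xi\}=[x_\xi,1]$ with $0<x_\xi\le1/2$ and $q(x_\xi)=\xi$. In particular, $\frac12\le L(\xi)<\infty$. Let
\[
E=\big\{t\in(0,T):\ |\{x\in I:|y(x,t)|\le1\}|\ge\sigma\big\}.
\]

\begin{lemma}\label{lem:window}
There is $C_2\ge2$ with the following property. Let $\xi\ge C_2$, $\theta\ge C_2L(C_2\xi)/\xi$ and $[t_0,t_0+2\theta]\subset[0,T]$. If
\[
|E\cap(t_0+\theta,t_0+2\theta)|\ge\sigma\theta\qquad\text{and}\qquad\|y(t_0)\|\ge e^{C_2\xi^2\theta},
\]
then $\|y(t_0+2\theta)\|\le e^{-\xi^2\theta/C_2}\|y(t_0)\|$.
\end{lemma}

\begin{proof}
Make the change of variables
\[
z=\xi\int_x^1p^{-1/2},\qquad s=\xi^2(t-t_0),\qquad v=\xi^{-1/2}p^{1/4}y ,
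\]
which preserves spatial $L^2$ norms. Put $A=a/p$, $B=-b/(\xi\sqrt p)$ and $\beta=-p'/(4\xi\sqrt p)$. Then $-q/(2\xi)\le\beta\le0$, and
\[
v_s=(\partial_z+\beta)\big[A(\partial_z-\beta)v\big]+B(\partial_z-\beta)v+\xi^{-2}cv .
\]
Let $\cI$ be the image of $(\varepsilon,1)$, and $\Om_\lambda$ the image of $(\max\{\varepsilon,x_{\lambda\xi}\},1)$. Then $1\le|\Om_\lambda|\le\xi L(\lambda\xi)$. We check $(H_1)$--$(H_3)$ with $M=M(K)$.

Condition $(H_1)$ holds because $B_1=-A\beta$, $B_2=A\beta+B$, $B_3=-A\beta^2-B\beta+\xi^{-2}c$, and $|\beta|\le\lambda/2$ on $\Om_\lambda$. If $f(z)$ corresponds to $\varphi(x)$, then \eqref{eq:coercive} reads
\[
2K\cE_s(f)\ge\int(f'-\beta f)^2\,dz=\xi^{-2}\int p\varphi'^2\,dx .
\]
This gives the second inequality in $(H_3)$. Since $\beta\le0$, integration from the left endpoint of $J$ gives $|f|\le\int_J|f'-\beta f|$ for $f\in H_0^1(J)$. This proves $(H_2)$.

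For the first inequality in $(H_3)$, write $\bar x=x_{\lambda\xi}$. Let $\vartheta$ be the piecewise linear cutoff equal to $1$ on $(0,\bar x)$ and to $0$ beyond $2\bar x$. Hardy's inequality $\int g^2\le4\int x^2g'^2$, applied to $g=\vartheta\varphi$, gives
\[
\int_0^{\bar x}\varphi^2\le8\int_0^{2\bar x}x^2\varphi'^2+32\int_{\bar x}^{2\bar x}\varphi^2
\le\frac{32}{\lambda^2\xi^2}\int p\varphi'^2+32\int_{\bar x}^1\varphi^2 ,
\]
because $q\ge\lambda\xi/2$ on $(0,2\bar x)$. This completes the verification.

Let $C'$ be the constant in Theorem \ref{thm:small}(b), and put $\tau=\xi^2\theta$ and $N=C'\tau$. If $C_2$ is large, then $\sigma\tau\ge C'|\Om_{C'}|$, $1/N\le\theta$ and $1/\xi\le\rho$. For large $C_2$, Lemma \ref{lem:local} also applies to $y/\|y(t_0)\|$ at every time in $E\cap(t_0+\theta,t_0+2\theta)$. Since $z<1$ implies $1-x<1/\xi$, at the corresponding times $s$ we get
\[
\|v(s)\|_{L^2(0,1)}\le e^{-C'\tau}\|v(0)\| .
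\]
These times form a subset of $(\tau,2\tau)$ of measure at least $\sigma\tau$. Theorem \ref{thm:small}(b) concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Divide $y$ by any number larger than $2|D|^{-1}\int_D|y|$. Then $|y|\le1$ on a set of measure at least $\delta T/2=3\sigma T$. By Fubini's theorem, $|E|\ge2\sigma T$. For $j\ge0$, set
\[
\xi_j=2^jC_2\mu,\qquad\theta_j=\frac{C_2L(C_2\xi_j)}{\xi_j},\qquad X_j=C_2\xi_j^2\theta_j .
\]
The sequence $X_j$ increases to infinity. Summing a geometric series under the integral, we find
\begin{equation}\label{eq:sum}
\sum_j\theta_j=C_2\int_0^1\sum_{j:\,C_2\xi_j\ge q(x)}\frac1{\xi_j}\,\frac{dx}{\sqrt p}
\le2C_2^2\int_0^1\frac{dx}{\sqrt p\,\max\{q,\mu\}}\le4C_2^2\Phi(\mu).
\end{equation}

Suppose that $\|y(T)\|\ge e^{X_0}$. Then $X(t)=\log\|y(t)\|$ is continuous and nonincreasing, and the intervals $I_j=\{t:X_j\le X(t)<X_{j+1}\}$ partition $[0,T]$. Cut $I_j$, starting from the left, into intervals of length $\theta_j$ and a shorter remainder. Call one of the full intervals, other than the first, \emph{dense} if it meets $E$ in measure at least $\sigma\theta_j$.

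By Lemma \ref{lem:window}, $X$ drops by at least $\xi_j^2\theta_j/C_2$ across the union of a dense interval and its predecessor. The total drop on $I_j$ is at most $X_{j+1}$. So the dense intervals have total length at most $2C_2X_{j+1}/\xi_j^2=8C_2^2\theta_{j+1}$, and
\[
|E\cap I_j|\le\sigma|I_j|+2\theta_j+8C_2^2\theta_{j+1}.
\]
Summing over $j$ and using \eqref{eq:sum}, we get $\sigma T\le40C_2^4\Phi(\mu)$. This is false if $\Phi(\mu)\le T/C$ and $C>40C_2^4/\sigma$.

For such $C$ we therefore have $\|y(T)\|<e^{X_0}$, where $X_0=C_2^3\mu^2\theta_0\le C_2^3\mu^2T$ by \eqref{eq:sum}. Undoing the normalization gives
\[
\|y(T)\|\le\frac2{\delta T}\,e^{C_2^3\mu^2T}\int_D|y|\,dx\,dt .
\]
Finally, $\Phi(\mu)\ge1/(4\mu)$ because $p\le1$. Hence $\mu T\ge1$ and $\max\{1,1/T\}\le\mu^2T$. The prefactor is thus absorbed into $e^{C\mu^2T}$, and \eqref{eq:obs} follows.
\end{proof}

\section{The proof of Theorem \ref{thm:lower}}

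When $b=c=0$, a primitive of the solution satisfies an equation in nondivergence form. This allows explicit barriers, however rough $a$ is.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $m=(p/x+\mu\sqrt p)^{-1}$, so that $\Phi(\mu)=\int_0^1m$. By \eqref{eq:p}, $|xm'|\le m$. It follows that $\frac12\le m(2x)/m(x)\le2$, and hence
\[
\Phi(\mu)\le64\int_0^{1/8}m,\qquad\int_x^1m\le6\int_{2x}^{1/2}m\quad(0<x\le1/8).
\]

\emph{Step 1. The initial datum.}
By the first inequality, $\int_0^{1/8}m>(4K+2)T$. So there is a largest $x_1\in(0,1/8]$ with
\[
\int_{2x_1}^{1/2}m\ge(4K+2)T .
\]
We have $\int_0^{x_1}m>4KT$. This is clear if $x_1=1/8$. Otherwise equality holds in the last display, and $\int_0^{x_1}m\ge400KT-6(4K+2)T$. Choose $y_0\ge0$ in $C_c^\infty(\frac32x_1,2x_1)$ with integral $1$.

We work with the smooth approximations on $(\varepsilon,1)$ from Subsection \ref{sec:return}, without the exponential shift. Take $\varepsilon$ so small that $\int_\varepsilon^{x_1}m\ge4KT$. Let $y^0\ge0$ be the solution with $c=0$, and put
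\[
W(x,t)=\int_x^1y^0(x',t)\,dx'-\int_0^t(ay^0_x)(1,t')\,dt' .
\]
Then $W_t=aW_{xx}$ and $W_x=-y^0\le0$. In particular, $W_x$ vanishes at both endpoints, and $0\le W\le1$.

\emph{Step 2. Little mass reaches $(\frac12,1)$.}
Let $\phi(x)=\mu^2\int_x^1m$. Then $p\phi'^2\le\mu^2$ and $p|\phi''|\le\mu^2pm/x\le\mu^2$. Thus
\[
e^{2K\mu^2t}\,\frac{\cosh\phi(x)}{\cosh\phi(2x_1)}
\]
is a supersolution on $(2x_1,1)$, with zero derivative at $x=1$. It dominates $W$ at $x=2x_1$ and at $t=0$. By the maximum principle,
\begin{equation}\label{eq:upperW}
\int_{1/2}^1y^0(x,t)\,dx\le W(\tfrac12,t)\le2e^{-(2K+2)\mu^2T}\le\tfrac14,\qquad0\le t\le T .
\end{equation}

\emph{Step 3. A fixed part of the mass survives.}
Let $\psi$ solve $p\psi''=1$ with $\psi(\varepsilon)=\psi'(\varepsilon)=0$. Then
\[
\psi(\tfrac32x_1)\ge\frac12\int_\varepsilon^{x_1}\frac xp\,dx\ge2KT .
\]
The function $1-(\psi(x)+Kt)/\psi(\frac32x_1)$ is a subsolution with nonpositive outward derivative at both endpoints. It lies below $W$ at $t=0$. Hence $W(\varepsilon,T)\ge\frac12$, and by \eqref{eq:upperW},
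\[
\int_\varepsilon^1y^0(x,T)\,dx=W(\varepsilon,T)-W(1,T)\ge\tfrac14 .
\]

\emph{Step 4. Conclusion.}
The solution with potential $c$ satisfies $e^{-Kt}y^0\le y\le e^{Kt}y^0$. Passing to the limit in the approximation, we obtain
\[
\|y(T)\|\ge\int_Iy(x,T)\,dx\ge\tfrac14e^{-KT},\qquad\int_{D_0}|y|\le2Te^{KT-(2K+2)\mu^2T}.
\]
Since $\mu\ge1$ and $T\le e^{\mu^2T}$, the asserted inequality follows. If \eqref{eq:int} fails, then $\Phi\equiv\infty$ and $\mu$ can be arbitrarily large, so \eqref{eq:old} fails on $D_0$. Together with Theorem \ref{thm:main}, this proves the equivalence.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
For $p=x^\alpha$, the substitution $r=x^{1-\alpha/2}$ gives
\[
\Phi(\mu)=\frac2{2-\alpha}\int_0^1\frac{r\,dr}{1+\mu r},\qquad\text{so}\qquad\frac1{2(2-\alpha)\mu}\le\Phi(\mu)\le\frac2{(2-\alpha)\mu}.
\]
For $p=x^2\log^\beta(e/x)$ with $0\le\beta\le2$, condition \eqref{eq:p} holds and
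\[
\Phi(\mu)=\int_1^\infty\frac{ds}{s^\beta+\mu s^{\beta/2}} .
\]
This is infinite for $\beta\le1$, comparable to $\mu^{2/\beta-2}$ for $1<\beta<2$, and equal to $\mu^{-1}\log(1+\mu)$ for $\beta=2$.

In each of the three lines, Theorem \ref{thm:main} applies with $\mu^2=\max\{1,C'\Theta(T)/T\}$ for a large constant $C'$. For small $T$, Theorem \ref{thm:lower} applies with $\mu^2=\Theta(T)/(C'T)$. The last assertion also follows from Theorem \ref{thm:lower}.
\end{proof}

\section{The norm optimal control problem}

The argument is the usual combination of duality and perturbation; compare \cite{AEWZ}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:control}}]
\emph{Step 1. Existence.}
Let $\varphi$ solve $\varphi_t+(a\varphi_x)_x+c\varphi=0$ with $\varphi(T)\in L^2(I)$. After time reversal, Theorem \ref{thm:main} gives $\|\varphi(0)\|\le e^{C\mu^2T}\|\varphi\|_{L^1(D)}$. So $\varphi|_D\mapsto-\int_Iy_0\varphi(0)\,dx$ is a well defined functional on a subspace of $L^1(D)$, with norm at most $e^{C\mu^2T}\|y_0\|$. By the Hahn--Banach theorem, it is represented by some $u\in L^\infty(D)$ with the same bound. The solution of \eqref{eq:control} then satisfies
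\[
\int_Iy(T)\varphi(T)\,dx=\int_Iy_0\varphi(0)\,dx+\int_Du\varphi\,dx\,dt=0
\]
for every $\varphi(T)$, so $y(T)=0$. The set of null controls is convex and weak-star closed. Hence $\mathbf{(P)}$ has a minimizer $u^*$.

\emph{Step 2. The bang-bang property and uniqueness.}
Write $\mathcal N=\mathcal N(y_0)$. We may assume $\mathcal N>0$. Suppose that $|u^*|\le\mathcal N-\eta$ on a set $D'\subset D$ of positive measure, for some $\eta>0$. Step 1, applied to $D'$, gives a bounded null control $u_1$ that vanishes outside $D'$. For $0<s<1$, the function $(1-s)u^*+su_1$ is a null control of norm at most
\[
\max\big\{(1-s)\mathcal N,\ \mathcal N-\eta+s\|u_1\|_{L^\infty}\big\}.
\]
For small $s$ this is less than $\mathcal N$, a contradiction. Thus $|u^*|=\mathcal N$ a.e.\ in $D$. The mean of two minimizers is a minimizer, so it also has modulus $\mathcal N$ a.e. This forces the two minimizers to coincide.
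\end{proof}

\end{document}
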